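# Sharp Logarithmic Switching Regret for Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Switching regret compares an online learner with the best fixed decision on each segment of an unknown partition of time. Yang et al. (2026) bound it by $O(\log^2 n)$ per segment of length $n$ for exp-concave and strongly convex functions, and ask whether $O(\log n)$ is possible. We determine both the order and the leading constant. For $\alpha$-exp-concave functions on a $d$-dimensional convex body, a cost $\phi(n)+O(1)$ per segment is attainable **if and only if** $\sum_n n^{d/2}e^{-\alpha\phi(n)}<\infty$. The threshold coefficient of $\ln n$ is therefore $(d/2+1)/\alpha$. For $\lambda$-strongly convex functions with gradients bounded by $G$, the threshold over all domains is $3G^2/(2\lambda)$. We then give an algorithm, HEIR, that comes arbitrarily close to both thresholds with one gradient and polylogarithmically many experts per round. Its regret bounds do not involve the horizon. A universal version reaches the same coefficients without knowing the type or the curvature of the functions.

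## 1. Introduction

In online convex optimization (OCO), a learner selects a point $x_t$ of a compact convex set $\mathcal X\subset\mathbb R^d$ in each round $t\in[T]$ and then pays $f_t(x_t)$ for a convex function $f_t$ chosen by an adversary. Static regret is the excess of the total payment over that of the best fixed point. It is $O(\sqrt T)$ for general convex functions (Zinkevich, 2003) and logarithmic for strongly convex or exp-concave functions (Hazan et al., 2007). A fixed point is a weak benchmark when the environment changes. We study a benchmark that may jump, and ask exactly how much each jump must cost.

### 1.1. Switching Regret and Attainable Bounds

For a partition $\mathcal S$ of $[T]$ into intervals, called a *segmentation*, let

$$\text{SW-Reg}_T(\mathcal S)=\sum_{\mathcal I\in\mathcal S}\ \max_{u\in\mathcal X}\sum_{t\in\mathcal I}\big(f_t(x_t)-f_t(u)\big).$$

The RESET algorithm of Pasteris et al. (2024) guarantees $O(\sum_{\mathcal I}\sqrt{|\mathcal I|})$ for convex functions, for all $\mathcal S$ at once. Yang et al. (2026, Theorem 2) treat curved functions with IRESET, which uses $O(\log T)$ experts and obtains

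$$O\Big(\frac{G^2}{\lambda}\sum_{\mathcal I\in\mathcal S}\log^2|\mathcal I|\Big)\qquad\text{and}\qquad O\Big(d\Big(\frac1\alpha+GD\Big)\sum_{\mathcal I\in\mathcal S}\log^2|\mathcal I|\Big).$$

Here $G$ bounds the gradients, $D$ bounds the diameter, and factors of $\log\log T$ are suppressed. Their lower bound has a single logarithm, and they leave the gap open. Later work either uses IRESET as a subroutine (Wang et al., 2026) or also pays a squared logarithm per switch (Assos et al., 2026).

**Existing trade-offs between regret and computation.** A single logarithm is known to be possible with many experts. Restarting a static algorithm in every round gives $O(\log T)$ per segment (Hazan & Seshadhri, 2009), and about $T^{1/q}$ experts give $O(q\log T)$ (György et al., 2012; Zhang et al., 2018). Gokcesu & Gokcesu (2021) obtain $O(\log(T/|\mathcal S|))$ per segment with $T$ experts, and a nearly logarithmic cost with subpolynomially many.

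**Sharp constants in source coding.** For the logarithmic loss with $d$ parameters and a fixed number of changes, Merhav (1993) shows that each segment costs $\frac d2\ln T$ and each change a further $\ln T$, to first order. Shamir & Merhav (1999), building on Willems (1996), attain this cost. The coefficient $d/2+1$ below thus originates with Merhav. We ask for more: all exp-concave functions, arbitrarily many segments of arbitrary lengths, and accuracy $O(1)$ per segment.

Fix $\mathcal X$ and a class of functions with gradients bounded by $G$. Call $\phi:\mathbb N\to\mathbb R$ *attainable* if there is a constant $C$ such that, for every $T$, some algorithm guarantees

$$\text{SW-Reg}_T(\mathcal S)\le\sum_{\mathcal I\in\mathcal S}\big(\phi(|\mathcal I|)+C\big)$$

for all sequences from the class and all $\mathcal S$. No regularity of $\phi$ is assumed.

**Theorem 1.** *Let $\mathcal X$ have nonempty interior and diameter at most $D$.*

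*(i) For $\alpha$-exp-concave functions, $\phi$ is attainable if and only if*
$$\sum_{n\ge1}n^{d/2}e^{-\alpha\phi(n)}<\infty.$$

*(ii) For $\lambda$-strongly convex functions, $\phi$ is attainable if $\sum_n n^{1/2}e^{-\phi(n)/\kappa}$ converges for $\kappa=G^2/\lambda$. When $\lambda D<G$, it is attainable only if this series converges for every $0<\kappa<(G-\lambda D)^2/\lambda$.*

*The necessary conditions also apply to the expected regret of randomized algorithms that observe the whole function.*

**Remark.** For exp-concave functions, $c\ln n$ is attainable exactly when $c>(d/2+1)/\alpha$. The test also decides every lower-order term. For example, $\frac1\alpha[(\frac d2+1)\ln n+c\ln\ln(en)]$ is attainable exactly when $c>1$. For strongly convex functions, every coefficient above $3G^2/(2\lambda)$ is attainable, and every smaller one fails on small enough domains. A learner who knows $\mathcal S$ achieves the smaller coefficients $d/(2\alpha)$ and $G^2/(2\lambda)$ by restarting. Hence Theorem 1 cannot be proved by adding up static lower bounds.

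### 1.2. Technical Challenges and Our Contributions

There are two main obstacles.

- **Algorithm design:** With few experts, the learner must change expert about $\log n$ times inside a segment. Each fresh start costs another logarithm, which produces the square in earlier bounds. In addition, the usual quadratic approximation of an exp-concave function loses a constant factor.
- **Theoretical analysis:** A lower bound accurate to $O(1)$ per segment must show that the data almost reveal every change point. This is delicate when a short segment resembles a random fluctuation within a much longer one.

Our contributions are the following.

- First, we prove Theorem 1, an analogue of the Kraft–McMillan inequality for switching regret. The key fact is that random change points have bounded conditional entropy per segment, for every finitely supported law of the lengths.
- Second, we design HEIR, which approaches both threshold coefficients with one gradient per round (Theorem 2). In particular, it replaces $\log^2|\mathcal I|$ by $\log|\mathcal I|$ in the bounds of Yang et al. (2026) and removes their dependence on $T$.
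- Third, we obtain these coefficients with a universal algorithm (Theorem 3).

**Organization.** Section 2 collects assumptions and notation. Section 3 presents HEIR, its analysis and its universal version, and Section 4 concludes. The remaining proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Assumptions

We keep the assumptions of Yang et al. (2026).

**Assumption 1.** *$\|\nabla f_t(x)\|\le G$ for every $t$ and every $x\in\mathcal X$.*

**Assumption 2.** *$\|x-u\|\le D$ for every $x,u\in\mathcal X$.*

**Definition 1.** *We call $f$ $\lambda$-strongly convex if $f-\frac\lambda2\|\cdot\|^2$ is convex on $\mathcal X$, and $\alpha$-exp-concave if $e^{-\alpha f}$ is concave on $\mathcal X$.*

To treat both classes together, we rescale the functions and the domain as follows.

| Class | Unit $\kappa$ | Effective dimension $p$ | Normalized function | Gradient bound $\Gamma$ | Diameter |
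|---|---|---|---|---|---|
| Strongly convex | $G^2/\lambda$ | $1$ | $f(Gx/\lambda)/\kappa$ | $1$ | $\le2$ |
| Exp-concave | $1/\alpha$ | $d$ | $f(Dx)/\kappa$ | $\alpha GD$ | $\le1$ |

The bound $2$ follows from $\lambda\|x-u\|^2\le\langle\nabla f(x)-\nabla f(u),x-u\rangle\le2G\|x-u\|$. The normalized functions have modulus $1$, and the true regret is $\kappa$ times the normalized regret. Theorems are stated in the original units. Algorithms and lemmas use normalized units unless we say otherwise.

**Lemma 1.** *Let $x,u\in\mathcal X$, $\zeta=\langle\nabla f(x),x-u\rangle$ and $\theta\in(0,1]$. In both classes, $\zeta>-1$ and $f(x)-f(u)\le\ln(1+\zeta)$. Moreover,*

$$\ln(1+\theta\zeta)\ \ge\ \begin{cases}\theta\zeta-\frac{\theta^2}{2}\|x-u\|^2&\text{(strongly convex)},\\[2pt] \theta\ln(1+\zeta)+\frac{\theta(1-\theta)}{2(1+\Gamma)^2}\zeta^2&\text{(exp-concave)}.\end{cases}$$

### 2.2. Blocks and Levels: Notations, Definitions and Proposition

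**Notations.** Fix $x_0\in\mathcal X$. We write $g_t=\nabla f_t(x_t)$, $\zeta_t(u)=\langle g_t,x_t-u\rangle$ and $\|v\|_A^2=v^\top Av$. The projections onto $\mathcal X$ in the Euclidean norm and in $\|\cdot\|_A$ are $\Pi$ and $\Pi^A$. For an accuracy parameter $\delta\in(0,1/2]$, set

$$\theta=1-\delta,\qquad L=\frac{1+\Gamma}{\delta}\ge2,\qquad B=12L\ln L,\qquad K=\lceil e^{B/\delta}\rceil.$$

For $k\ge0$, set

$$h_k=\frac1{2K^{k+1}},\qquad M_k=12Lp(k+1)\ln K,\qquad \Lambda_k=\frac{4L^2M_k}{\delta^2}.$$

**Definitions.** For $k\ge1$, the *$k$-blocks* are the intervals $\{(j-1)K^k+1,\dots,jK^k\}$ with $j\ge1$. Let

$$\tau_k(s)=\big(\lceil s/K^k\rceil+1\big)K^k$$

be the last round of the $k$-block that follows the one containing $s$. The *level* of $s$ in round $t\ge s$ is $k(s,t)=\#\{k\ge1:\tau_k(s)<t\}$.

**Proposition 1.** *The times $\tau_k(s)$ increase strictly in $k$, and $k(s,t)$ is nonincreasing in $s$. If $k=k(s,t)$, then $t-s+1\le2K^{k+1}$. If also $t>s$, then $K^k\le t-s$.*

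*Proof.* The time $\tau_k(s)$ is nondecreasing in $s$ and lies in $[s+K^k,\,s+2K^k-1]$. This gives the two monotonicity claims. The remaining claims follow from $t\le\tau_{k+1}(s)$ and, for $k\ge1$, from $\tau_k(s)<t$. $\square$

## 3. Our Approach

We describe the algorithm, analyze it, and then remove the need to know the curvature.

### 3.1. Hand-over of Experts with Informed Restarts

HEIR starts one expert per round and periodically merges experts born in the same block. The survivor is restarted from a summary of the learner's own past decisions. If these decisions were close to the comparator, the restart is cheap. If they were far from it, curvature supplies a negative regret term that pays for the restart. That term is

$$q_t(u)=\tfrac12\|u-x_t\|_{H_t}^2,\qquad H_t=\begin{cases}\theta\delta I&\text{(strongly convex)},\\ \theta\delta(1+\Gamma)^{-2}g_tg_t^\top&\text{(exp-concave)}.\end{cases}$$

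Note that $H_t\preceq I$.

An expert has a birth round $b$, a level $k$, a weight $w>0$, a point $m\in\mathcal X$, a matrix $A\succeq I$ and a nonnegative quadratic function $P$. A newborn expert has $k=0$, $m=x_0$, $A=I$ and $P=0$.

For strongly convex functions, $A=aI$ throughout. The expert has *stake* $\beta=a/(a+\theta^2)$ and takes the step

$$A^+=A+\theta^2I,\qquad m^+=\Pi\big(\beta m+(1-\beta)(x_t-g_t/\theta)\big).\tag{1}$$

For exp-concave functions, the stake is $\beta=1$. With $v=\theta g_t/(1+\theta\zeta_t(m))$, the step is

$$A^+=A+\gamma vv^\top,\qquad m^+=\Pi^{A^+}\big(m-(A^+)^{-1}v\big),\qquad \gamma=\begin{cases}\frac1{1+\delta}&\text{if }M_k\,v^\top A^{-1}v\le\delta^2,\\ \frac1L&\text{otherwise.}\end{cases}\tag{2}$$

Thus the expert uses almost the full curvature in directions where it is already well informed.

Experts are merged according to the potential

$$\Psi_k(A)=\frac{1+\delta}2\sum_{i=1}^p\ln a_i+L\sum_{i=1}^p\ln\frac{a_i(1+\Lambda_k)}{a_i+\Lambda_k}.$$

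Here $a_1,\dots,a_p$ are the eigenvalues of $A$ in the exp-concave case, and $a_1=a$ in the strongly convex case.

**Algorithm 1 (HEIR).** Start with one expert, born in round $1$ with weight $Z_1=1$. In round $t=1,2,\dots$:

1. Play $x_t=\sum w\beta m\big/\sum w\beta$, summing over the live experts. Observe $g_t$.
2. For each expert, multiply $w$ by $1+\theta\beta\zeta_t(m)$. Then apply (1) or (2), and add $q_t$ to $P$.
3. Take the fraction $h_k$ of the weight of each expert, where $k$ is its level. Give the total, denoted $Z_{t+1}$, to a new expert with birth round $t+1$.
4. For each $k\ge1$, process the experts with $\tau_k(b)=t$:
   - *Reset.* Give each of them level $k$ and halve its $P$. Then set $A=I+\nabla^2P$ and $m=\arg\min_{u\in\mathcal X}\{\frac12\|u-x_0\|^2+P(u)\}$.
   - *Merge.* Group them by $\lfloor\Psi_k(A)/p\rfloor$. In each group, keep only the expert born last and give it the weight of the whole group.

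All weights stay positive by Lemma 1. Their sum stays equal to $1$, because Step 1 ensures $\sum w\beta\zeta_t(m)=0$. In round $t$, an expert born in round $b$ has level $k(b,t)$.

Several ingredients are borrowed. Steps (1) and (2) are variants of online gradient descent (OGD) and the online Newton step (Hazan et al., 2007). Using local curvature inside a confidence ellipsoid is an idea from logistic bandits (Faury et al., 2022). The weights combine Prod (Cesa-Bianchi et al., 2007), Fixed Share (Herbster & Warmuth, 1998) and the tilted average of MetaGrad (van Erven & Koolen, 2016), which also exploits negative quadratic terms. Grouping start times by a summary statistic resembles smooth histograms (Braverman & Ostrovsky, 2007).

Let $\omega_p(n)=1+\ln\min\{n,\,p\ln(en)\}$. This is at most $\ln(en)$, and it is $O(\ln\ln n)$ for fixed $p$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\delta\in(0,1/2]$. For $\lambda$-strongly convex functions, HEIR guarantees, for every $T$ and $\mathcal S$,*

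$$\text{SW-Reg}_T(\mathcal S)\le\frac{G^2}\lambda\sum_{\mathcal I\in\mathcal S}\Big[(1+8\delta)\,\frac32\ln|\mathcal I|+C\,\omega_1(|\mathcal I|)\Big].$$

*For $\alpha$-exp-concave functions, it guarantees*

$$\text{SW-Reg}_T(\mathcal S)\le\frac1\alpha\sum_{\mathcal I\in\mathcal S}\Big[(1+8\delta)\Big(\frac d2+1\Big)\ln|\mathcal I|+Cd\,\omega_d(|\mathcal I|)\Big].$$

*In round $t$ it queries one gradient and keeps at most $C\ln(et)$ and $C\ln^2(et)$ experts, respectively. The constant $C$ depends only on $\delta$ and, in the second case, on an upper bound for $\alpha GD$.*

**Remark.** By Theorem 1, neither $3/2$ nor $d/2+1$ can be lowered. For a comparison with IRESET, take $\delta=1/2$ and replace $\alpha$ by $\min\{\alpha,1/(GD)\}$. The bounds become

$$O\Big(\frac{G^2}\lambda\sum_{\mathcal I}\ln(e|\mathcal I|)\Big)\qquad\text{and}\qquad O\Big(d\Big(\frac1\alpha+GD\Big)\sum_{\mathcal I}\ln(e|\mathcal I|)\Big),$$

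with absolute constants. Each step or reset of an expert needs one projection, plus $O(d)$ arithmetic operations in the first case and $O(d^3)$ in the second.

### 3.2. Our Analysis

For $A\succeq I$, the potential $\Psi_k(A)$ is nondecreasing in $A$ and in $k$, and $\Psi_k(I)=0$. Inspecting each summand also gives, for $c\ge1$,

$$\Psi_k(cA)\le\Psi_k(A)+2Lp\ln c,\tag{3}$$

$$\Psi_k(A)\le\frac{1+\delta}2\,p\ln\|A\|+Lp\ln\min\{\|A\|,1+\Lambda_k\}.\tag{4}$$

Write $r_t(u)=\theta(f_t(x_t)-f_t(u))$. We begin with a single step.

**Lemma 2.** *Every step satisfies $A\preceq A^+\preceq A+L^3H_t$. If the expert has level $k$ and $u\in\mathcal X$ satisfies $\|u-m\|_A^2\le M_k$, then*

$$r_t(u)+q_t(u)\le\ln\big(1+\theta\beta\zeta_t(m)\big)+\tfrac12\|u-m\|_A^2-\tfrac12\|u-m^+\|_{A^+}^2+\Psi_k(A^+)-\Psi_k(A).$$

By the first claim and the reset rule, an expert that has seen $n$ gradients satisfies

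$$A\preceq I+L^3\nabla^2P\preceq(1+L^3n)I.\tag{5}$$

Next we bound the cost of a hand-over.

**Lemma 3.** *Suppose an expert with matrix $A$ is reset to level $k$. Let $(m',A',P')$ be the state of the survivor of its group, which may be the expert itself. Then, for all $u\in\mathcal X$,*

$$\tfrac12\|u-m'\|_{A'}^2\le2+P'(u),\qquad \Psi_{k-1}(A)\le\Psi_k(A')+p+2Lp\ln(2L^3).$$

*Proof.* The quadratic $\frac12\|u-x_0\|^2+P'(u)$ is nonnegative, has Hessian $A'$, and is minimized over $\mathcal X$ at $m'$. It is therefore at least $\frac12\|u-m'\|_{A'}^2$ on $\mathcal X$. The first claim follows because the diameter is at most $2$.

Let $\hat A$ be the expert's own matrix after the reset. By (5), $A\preceq2L^3\hat A$. The grouping gives $\Psi_k(\hat A)\le\Psi_k(A')+p$. Monotonicity and (3) give the second claim. $\square$

The *heir* of round $s$ is at first the expert born in round $s$. Whenever the heir is removed, the survivor of its group becomes the heir. The heir is never born before $s$, and at level $k\ge1$ its birth round lies in the $k$-block of $s$. Hence it is reset at the times $\tau_k(s)$ and has level $k(s,t)$ in round $t$. Let $P^{(k)}$ be its quadratic just after the hand-over at time $\tau_k(s)$. The terms $q_t$ pay for all these quadratics together.

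**Lemma 4.** *For $t\ge s$ and $u\in\mathcal X$, we have $\sum_{k=1}^{k(s,t)}P^{(k)}(u)\le\sum_{i=s}^{t-1}q_i(u)$.*

*Proof.* Let $b\ge s$ be the birth round of the owner of $P^{(k)}$. Its quadratic is halved once per level, so Proposition 1 gives

$$P^{(k)}=\sum_{i=b}^{\tau_k(s)}2^{k(b,i)-k}q_i\le\sum_{i=s}^{\tau_k(s)}2^{k(s,i)-k}q_i.$$

A round $i$ appears on the right only for $k>k(s,i)$. Its coefficients therefore sum to at most $1$. $\square$

It remains to justify the condition $\|u-m\|_A^2\le M_k$ in Lemma 2. We show that it holds as long as no prefix of the segment has nonpositive cost, and such a prefix can be discarded. Define the nondecreasing function

$$E(n)=\ln(2Kn)+\frac{1+\delta}2\,p\ln(2L^3n)+Lp\ln\min\{2L^3n,\,1+\Lambda_{\lfloor\log_Kn\rfloor}\}+\delta p\ln n+Bp.$$

**Lemma 5.** *For all $s,n\ge1$ and $u\in\mathcal X$,*

$$\sum_{t=s}^{s+n-1}r_t(u)\le\ln\frac{Z_{s+n}}{Z_s}+E(n).$$

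*This remains true for any $Z_1>0$ and any choice of the points $x_t\in\mathcal X$ in Step 1.*

*Proof.* We use induction on $n$, for all $s$ at once. Put

$$R_t=\sum_{i=s}^{t-1}r_i(u)-\ln\frac{Z_t}{Z_s}.$$

If $R_t\le0$ for some $s<t<s+n$, the induction hypothesis applied from round $t$ gives $R_{s+n}\le E(s+n-t)\le E(n)$. So assume that $R_t\ge0$ for all $s\le t<s+n$.

Let $w_t,m_t,A_t$ and $k_t=k(s,t)$ describe the heir of $s$ at the start of round $t$. We prove by induction on $t\in[s,s+n]$ that

$$R_t+\tfrac12\|u-m_t\|_{A_t}^2\le\ln\frac1{h_{k_t}}+\Psi_{k_t}(A_t)+(k_t+1)Bp.\tag{6}$$

First we bound the right side. By (5), Proposition 1 and $2L^3\le K$,

$$\|A_t\|\le2L^3K^{k_t+1}\le K^{2(k_t+1)}.$$

By (3) and $B\le\ln K$, the right side of (6) is at most $(4L+3)p(k_t+1)\ln K\le M_{k_t}/2$. Consequently, if (6) holds in rounds $s,\dots,t-1$, then Lemma 2 applies to the heir in each of these rounds.

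Now follow the quantity $V=\frac12\|u-m\|_A^2-\Psi_k(A)-\ln w$ along the heir, up to the start of round $t$.

- Initially, $V\le2-\ln Z_s$.
- By Lemma 2, Steps 2 and 3 of round $i$ increase $V$ by at most $-r_i(u)-q_i(u)-\ln(1-h_{k_i})$.
- By Lemma 3, the hand-over to level $k$ increases $V$ by at most $P^{(k)}(u)+2+p+2Lp\ln(2L^3)$, since the weight cannot decrease there.

The heir spends at most $1/h_k$ rounds at level $k$, and $(1-h_k)^{1/h_k}\ge1/4$. Lemma 4 cancels the terms $P^{(k)}(u)$. Since $L\ge2$, we also have $2+\ln4+p+2Lp\ln(2L^3)\le Bp$. Adding up,

$$\sum_{i=s}^{t-1}r_i(u)+\tfrac12\|u-m_t\|_{A_t}^2\le\ln\frac{w_t}{Z_s}+\Psi_{k_t}(A_t)+(k_t+1)Bp.$$

For $t=s$ we have $w_t=Z_t$. For $t>s$, the weight $w_t$ is a sum of weights retained in round $t-1$ by experts of level at most $k_t$. Each of them gave at least $h_{k_t}$ times its retained weight to the newborn. In both cases $w_t\le Z_t/h_{k_t}$, which proves (6).

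Finally take $t=s+n$. Then $K^{k_t}\le n$, so $k_tB\le\delta\ln n$. Also $\|A_t\|\le2L^3n$. Inequalities (6) and (4) give $R_{s+n}\le E(n)$. $\square$

Apply Lemma 5 to each segment with its best point. The ratios telescope, and $Z_{T+1}\le1=Z_1$. In the original units,

$$\text{SW-Reg}_T(\mathcal S)\le\frac\kappa\theta\sum_{\mathcal I\in\mathcal S}E(|\mathcal I|).\tag{7}$$

Appendix A.4 derives Theorem 2 from (7) and counts the experts.

### 3.3. A Universal Strategy

Universal algorithms adapt to an unknown type and modulus of curvature (van Erven & Koolen, 2016; Wang et al., 2019). Yang et al. (2026, Theorem 3) give one for switching regret, again with squared logarithms. Since Lemma 5 allows arbitrary decisions, several copies of HEIR can share one decision and one gradient. This subsection uses the original units.

For $j=0,\dots,\lceil\delta^{-1}\ln T\rceil$, let $\kappa_j=GD\theta^{-j}$. Run one copy of HEIR for $\alpha=1/\kappa_j$ and one for $\lambda=G^2/\kappa_j$, each with initial weight $1/(4(j+1)(j+2))$. Give their experts the rates $\eta=\theta\beta/\kappa_j$.

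Add one permanent expert with initial weight $1/2$ and rate $\eta=1/(2GD\sqrt T)$. Its point is produced by RESET on the linear functions $\langle g_t,\cdot\rangle$.

The learner plays $x_t=\sum w\eta m/\sum w\eta$ and multiplies every weight by $1+\eta\langle g_t,x_t-m\rangle$. Within each copy, this is the weight update of Step 2, and the remaining operations are unchanged.

**Theorem 3.** *Under Assumptions 1 and 2, this algorithm uses one gradient and at most $C\ln^3(eT)$ experts per round. For convex functions, its switching regret is $O(GD\sum_{\mathcal I}\sqrt{|\mathcal I|})$. For strongly convex or exp-concave functions with $\kappa\ge GD$, where $(\kappa,p)$ are as in Section 2.1,*

$$\text{SW-Reg}_T(\mathcal S)\le\kappa\sum_{\mathcal I\in\mathcal S}\Big[\frac{1+8\delta}{1-\delta}\Big(\frac p2+1\Big)\ln|\mathcal I|+Cp\,\omega_p(|\mathcal I|)\Big]+C\kappa\ln\Big(2+\ln\frac\kappa{GD}\Big).$$

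*Here $C$ depends only on $\delta$. If $\kappa<GD$, the bound holds with $GD$ in place of $\kappa$.*

**Remark.** For $\kappa\ge GD$, not knowing the curvature has no effect on the threshold coefficient. The last term is paid once, whatever the number of segments.

**Clarification.** Three limitations remain.

- HEIR reaches the leading coefficients, while the finer bounds of Theorem 1 come from a mixture that we do not claim is efficient.
- The constant $K$ is very large, of order $\exp(O(\delta^{-2}\ln(1/\delta)))$ for fixed $\Gamma$, and we make no claim about practical speed. For exp-concave functions, HEIR keeps $O(\log^2T)$ experts where IRESET keeps $O(\log T)$.
- For strongly convex functions on one fixed domain with $\lambda D<G$, we only place the threshold between $3(G-\lambda D)^2/(2\lambda)$ and $3G^2/(2\lambda)$.

## 4. Conclusion

One series test describes all attainable per-segment costs for exp-concave functions, up to an additive constant. The threshold coefficients of $\ln n$ are $(d/2+1)/\alpha$ for exp-concave functions and, over all domains, $3G^2/(2\lambda)$ for strongly convex functions. Both can be approached with one gradient and polylogarithmically many experts per round. It remains open whether every attainable cost can be reached with so little computation.

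## A. Proofs

### A.1. Proof of Theorem 1

#### A.1.1. Sufficiency

We combine a mixture in the style of Cover (1991) with a run-length prior (Willems, 1996; Koolen & de Rooij, 2013). We first need a possibly random *segment strategy* $(U_t)$. Started at the beginning of an interval $\mathcal I$ of any length $n$, it should satisfy

$$\mathbb E\prod_{t\in\mathcal I}\big(1+\zeta_t(U_t)\big)\ge c\,n^{-p/2}\exp\sum_{t\in\mathcal I}\big(f_t(x_t)-f_t(u)\big)\tag{8}$$

for a constant $c>0$, all $u\in\mathcal X$, and all fixed sequences $(f_t)$ and $(x_t)$.

For strongly convex functions, use OGD with step size $1/i$ in its $i$-th round. Its regret is at most $\frac12(1+\ln n)$ (Hazan et al., 2007, Theorem 1). Lemma 1 then gives (8) with $c=e^{-1/2}$.

For exp-concave functions, draw a point uniformly from the ball of radius $3$ around $x_0$, project it onto $\mathcal X$, and stay there. Put $F=-\sum_{t\in\mathcal I}\ln(1+\zeta_t)$ and $R=(1+\Gamma)e^\Gamma$. Lemma 1 gives $1+\zeta_t\ge e^{-\Gamma}$ on $\mathcal X$. Hence $\|\nabla F\|\le nR$ and $\nabla^2F\preceq nR^2I$ on $\mathcal X$.

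Let $y=u-\nabla F(u)/(nR^2)$. For $\|\xi\|\le1/(R\sqrt n)$, write $\Pi(y+\xi)=u+\Delta$. The projection inequality $\langle y+\xi-u-\Delta,-\Delta\rangle\le0$ reads

$$\langle\nabla F(u),\Delta\rangle\le nR^2\big(\langle\xi,\Delta\rangle-\|\Delta\|^2\big).$$

Therefore

$$F(u+\Delta)-F(u)\le nR^2\big(\langle\xi,\Delta\rangle-\tfrac12\|\Delta\|^2\big)\le\tfrac12nR^2\|\xi\|^2\le\tfrac12.$$

The points $y+\xi$ lie in the ball of radius $3$ and fill a fraction $(3R\sqrt n)^{-d}$ of it. Together with Lemma 1, this gives (8) with $c=e^{-1/2}(3R)^{-d}$.

Now suppose that $\Sigma=\sum_nn^{p/2}e^{-\phi(n)/\kappa}$ is finite, and let $\nu(n)=n^{p/2}e^{-\phi(n)/\kappa}/\Sigma$. Define a random sequence $(U_t)$ by drawing independent segment lengths from $\nu$ and running an independent segment strategy on each segment. With $W_t=\prod_{i<t}(1+\zeta_i(U_i))$, play the deterministic point

$$x_t=\mathbb E[W_tU_t]/\mathbb E[W_t].$$

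Then $\mathbb EW_{t+1}=\mathbb EW_t=1$. Restricting $\mathbb EW_{T+1}$ to the event that the first lengths are those of $\mathcal S$, and using (8), gives

$$1\ge e^{\text{SW-Reg}_T(\mathcal S)/\kappa}\prod_{\mathcal I\in\mathcal S}\nu(|\mathcal I|)\,c\,|\mathcal I|^{-p/2}.$$

So $\phi$ is attainable with $C=\kappa\ln(\Sigma/c)$. The same mixture over a single segment has regret $\kappa(\frac p2\ln n+\ln\frac1c)$, which justifies the remark on known segmentations.

#### A.1.2. The information in a random segmentation

We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. For $\vartheta\in[-\frac12,\frac12]^d$, define the law

$$\mu_\vartheta(y)=\frac{1+\langle\vartheta,y\rangle}{2d}\qquad\text{on }\{\pm e_1,\dots,\pm e_d\}.$$

Fix $\rho\in(0,\frac12]$, a finitely supported law $\nu$ on $\mathbb N$, and a power of two $\Phi$. Independently draw lengths $n_1,\dots,n_\Phi$ from $\nu$ and parameters $\vartheta_1,\dots,\vartheta_\Phi$ uniformly from $[-\rho,\rho]^d$. Call this collection $\Theta$. Let $Y=(y_t)$ be the concatenation, without separators, of $n_j$ independent draws from $\mu_{\vartheta_j}$ for $j=1,\dots,\Phi$.

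**Lemma 6.** *There is a constant $C_0$, depending only on $d$ and $\rho$, such that*

$$\mathsf I(\Theta;Y)\ge\Phi\Big(\mathsf H(\nu)+\frac d2\,\mathbb E\ln n_1-C_0\Big).$$

*Proof.* Below, $C$ denotes constants that depend only on $d$ and $\rho$. With $\mathbf n=(n_j)$,

$$\mathsf I(\Theta;Y)=\Phi\,\mathsf H(\nu)-\mathsf H(\mathbf n\mid Y)+\mathsf I(\vartheta_1,\dots,\vartheta_\Phi;Y\mid\mathbf n).$$

Given $\mathbf n$, the average of $d\,y_t$ over segment $j$ estimates each coordinate of $\vartheta_j$ with mean squared error at most $d/n_j$. The Gaussian maximum-entropy bound shows that the last term is at least

$$\Phi\Big(d\ln(2\rho)-\frac d2\,\mathbb E\ln\frac{2\pi ed}{n_1}\Big).$$

It remains to prove $\mathsf H(\mathbf n\mid Y)\le C\Phi$.

*Bisection.* Let $\sigma_j=n_1+\dots+n_j$. The values $\sigma_0=0$ and $\sigma_\Phi=|Y|$ are determined by $Y$. Reveal the other $\sigma_j$ by repeatedly bisecting the range of indices. When $\sigma_{j+N/2}$ is revealed, the substring between $\sigma_j$ and $\sigma_{j+N}$ is already known, and it follows the model with $N$ segments. Let $\mathsf H_N$ be the conditional entropy of $\sigma_{N/2}$ given the string in that model. The chain rule gives

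$$\mathsf H(\mathbf n\mid Y)\le\sum_{N=2,4,\dots,\Phi}\frac\Phi N\,\mathsf H_N.$$

So it suffices to show $\mathsf H_N\le C\ln N$. From now on $Y$ has $N$ segments.

*Fits.* Put $X(t)=d\sum_{i\le t}\langle y_i,e_1\rangle$. For an integer $Q\ge N$, a *$Q$-fit* is a continuous function $\psi$ on $[0,|Y|]$ with the following properties:

- It has $N$ linear pieces separated by integer knots. We also count $0$ and $|Y|$ as knots.
- Any two of its $N$ slopes differ by at least $1/Q$.
- For every knot $\sigma$ and every integer $t\in[0,|Y|]$,
$$|(X-\psi)(t)-(X-\psi)(\sigma)|\le Q|t-\sigma|^{3/4}.$$

The linear interpolation of $\mathbb E[X(t)\mid\Theta]$ has knots $\sigma_j$ and slopes $\langle\vartheta_j,e_1\rangle$. Let $Q_0$ be the least $Q\ge N$ for which it is a $Q$-fit. A union bound and Hoeffding's inequality, applied given $\Theta$, yield for $Q\ge N$

$$\Pr(Q_0>Q)\le\frac{N^2}{\rho Q}+4(N+1)\sum_{\ell\ge1}\exp\Big(-\frac{Q^2\sqrt\ell}{2d^2}\Big)\le\frac{CN^2}Q.$$

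Hence $\mathbb E\ln Q_0\le2\ln N+C$. Comparison with the law $6/(\pi^2Q^2)$ gives $\mathsf H(Q_0)\le2\,\mathbb E\ln Q_0+1$.

*Any two fits have nearby knots.* Let $\psi$ and $\psi'$ be $Q$-fits. Suppose that a knot $\sigma$ of $\psi$ is at distance $\ell\ge1$ from the nearest knot $\sigma'$ of $\psi'$. Then $J=[\sigma-\ell,\sigma+\ell]$ lies in $[0,|Y|]$, and $\psi'$ is linear on $J$.

Apply the third property to $\psi$ at $\sigma$ and to $\psi'$ at $\sigma'$. On the integers of $J$, the difference $\psi-\psi'$ stays within $Q\ell^{3/4}+Q(2\ell)^{3/4}\le3Q\ell^{3/4}$ of a constant.

Each half of $J$ contains an interval with integer endpoints and length at least $\ell/N$ on which $\psi$ is linear. On each of these two intervals, the slope of $\psi$ is within $6QN\ell^{-1/4}$ of the slope of $\psi'$. They lie on opposite sides of $\sigma$, so they belong to different pieces of $\psi$. Therefore $1/Q\le12QN\ell^{-1/4}$, which gives $\ell\le12^4Q^{12}$.

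*Conclusion.* Given $Y$ and $Q_0$, take the lexicographically first list of knots of a $Q_0$-fit. The true change point $\sigma_{N/2}$ is within $12^4Q_0^{12}$ of one of these $N+1$ knots. Thus

$$\mathsf H_N\le\mathsf H(Q_0)+\mathbb E\ln\big[(N+1)(2\cdot12^4Q_0^{12}+1)\big]\le C\ln N.\qquad\square$$

#### A.1.3. Necessity

We use the original units and take $x_0$ in the interior of $\mathcal X$. Suppose that $\phi$ is attainable with constant $C$. By convexity, replacing a randomized decision by its mean does not increase the expected loss. So we may assume that the algorithm for each horizon is deterministic.

We generate functions from $Y$ and run the algorithm for horizon $|Y|$. Write $\vartheta(t)$ for the parameter in force in round $t$. In both cases below, $x_t$ determines an estimate $\hat\vartheta_t$, and we prove

$$\kappa\,\mathbb E\sum_{t\le|Y|}\ln\frac{\mu_{\vartheta(t)}(y_t)}{\mu_{\hat\vartheta_t}(y_t)}\le\Phi\big(\mathbb E\phi(n_1)+C\big).\tag{9}$$

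*Exp-concave functions.* Let $\kappa=1/\alpha$, $c=\min\{1/(2D),\alpha G/2\}$ and

$$f_t(x)=-\tfrac1\alpha\ln\big(1+c\langle y_t,x-x_0\rangle\big).$$

This function is $\alpha$-exp-concave, with gradient norm at most $2c/\alpha\le G$. Choose $\rho$ so small that $u_t=x_0+\vartheta(t)/c$ always lies in $\mathcal X$, and let $\hat\vartheta_t=c(x_t-x_0)$. Then $f_t(x_t)-f_t(u_t)$ equals $\kappa$ times the logarithm in (9). The regret guarantee for the true segmentation gives (9).

*Strongly convex functions.* Use the model with $d=1$, so that $y_t=\pm1$ has mean $\vartheta(t)$. Let $a=G/\lambda-D>0$ and

$$f_t(x)=\tfrac\lambda2\|x-x_0-ay_te_1\|^2.$$

Its gradient norm is at most $\lambda(D+a)=G$. Given $0<\kappa<\lambda a^2$, choose $\rho$ so small that $\kappa\le\lambda a^2(1-\rho^2)$ and that $u_t=x_0+a\vartheta(t)e_1$ always lies in $\mathcal X$. Let $\hat\vartheta_t$ be $\langle x_t-x_0,e_1\rangle/a$ clipped to $[-\rho,\rho]$. Given $\Theta$ and the past, the mean of $f_t(x_t)-f_t(u_t)$ is

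$$\frac\lambda2\|x_t-u_t\|^2\ge\frac{\lambda a^2}2\big(\hat\vartheta_t-\vartheta(t)\big)^2\ge\kappa\,\mathrm{KL}\big(\mu_{\vartheta(t)}\,\|\,\mu_{\hat\vartheta_t}\big).$$

The last step holds because this divergence has second derivative $1/(1-\vartheta^2)\le1/(1-\rho^2)$ in its first parameter. Summing gives (9).

*Completing both cases.* Let $p=d$ in the first case and $p=1$ in the second. For an integer $\bar n$, choose

$$\nu(n)=\frac{n^{p/2}e^{-\phi(n)/\kappa}}{\Sigma_{\bar n}}\quad(n\le\bar n),\qquad \Sigma_{\bar n}=\sum_{n\le\bar n}n^{p/2}e^{-\phi(n)/\kappa}.$$

For each horizon $T$, the product $\prod_{t\le T}\mu_{\hat\vartheta_t}(y_t)$ is a law on strings of length $T$. Averaging over $T\le\Phi\bar n$ gives a law $\bar\mu$ on strings. For every such law,

$$\mathsf I(\Theta;Y)\le\mathbb E\ln\frac{\Pr(Y\mid\Theta)}{\bar\mu(Y)}.$$

Lemma 6 and (9) now yield

$$\mathsf H(\nu)+\frac p2\,\mathbb E\ln n_1-\frac{\mathbb E\phi(n_1)}\kappa\le C_0+\frac C\kappa+\frac{\ln(\Phi\bar n)}\Phi.$$

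The left side equals $\ln\Sigma_{\bar n}$. Let $\Phi\to\infty$ and then $\bar n\to\infty$. The series is at most $e^{C_0+C/\kappa}$. $\square$

### A.2. Proof of Lemma 1

In the exp-concave case, concavity of $e^{-f}$ gives $0<e^{f(x)-f(u)}\le1+\zeta$. The function $z\mapsto\ln(1+\theta z)-\theta\ln(1+z)$ vanishes at $0$ and has derivative

$$\frac{\theta(1-\theta)z}{(1+\theta z)(1+z)}.$$

For $-1<z\le\Gamma$, the denominator lies in $(0,(1+\Gamma)^2]$. Integrating from $0$ to $\zeta$ proves the claim.

In the strongly convex case, let $r=\|x-u\|$. Then

$$r^2\le\langle\nabla f(u)-\nabla f(x),u-x\rangle\le r+\zeta,$$

so $-\frac14\le r^2-r\le\zeta\le r$. Put $z=\theta\zeta$. If $z\ge0$, then $z-\ln(1+z)\le z^2/2\le\theta^2r^2/2$. If $z<0$, then $r<1$, $|z|\le\theta r(1-r)$ and $1+z\ge1-r$. Hence

$$z-\ln(1+z)\le\frac{z^2}{2(1+z)}\le\frac{\theta^2r^2}2.$$

Taking $\theta=1$ also gives $f(x)-f(u)\le\zeta-r^2/2\le\ln(1+\zeta)$. $\square$

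### A.3. Proof of Lemma 2

*Strongly convex functions.* The matrix bound holds because $\theta^2\le\theta\delta L^3$. Let $y=x_t-g_t/\theta$. Strong convexity gives

$$r_t(u)+q_t(u)\le\varphi(u):=\theta\zeta_t(u)-\frac{\theta^2}2\|x_t-u\|^2=\frac12\|g_t\|^2-\frac{\theta^2}2\|u-y\|^2.$$

With $\tilde m=\beta m+(1-\beta)y$, completing the square gives

$$\varphi(u)=\beta\varphi(m)+\frac{1-\beta}2\|g_t\|^2+\frac a2\|u-m\|^2-\frac{a+\theta^2}2\|u-\tilde m\|^2.$$

By Lemma 1 and concavity of the logarithm,

$$\beta\varphi(m)\le\beta\ln(1+\theta\zeta_t(m))\le\ln(1+\theta\beta\zeta_t(m)).$$

Next, $\frac{1-\beta}2\|g_t\|^2\le\frac12\ln\frac1\beta\le\Psi_k(A^+)-\Psi_k(A)$. Finally, $\|u-m^+\|\le\|u-\tilde m\|$. These three bounds prove the claim.

*Exp-concave functions.* Since $1+\theta\zeta_t(m)\ge\delta$, we have $\|v\|\le\Gamma/\delta\le L-1$ and

$$\gamma vv^\top\preceq\theta^2\delta^{-2}g_tg_t^\top\preceq L^3H_t.$$

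Put $z=\langle v,m-u\rangle$ and $\ell=v^\top A^{-1}v$. By Lemma 1,

$$r_t(u)+q_t(u)\le\ln(1+\theta\zeta_t(u))=\ln(1+\theta\zeta_t(m))+\ln(1+z).$$

In the first case of (2), $z^2\le\ell\|u-m\|_A^2\le\delta^2$. In the second, $z\le L-1$. So $1+\max\{z,0\}\le1/\gamma$ in both cases, and

$$z-\ln(1+z)=\int_0^z\frac{s}{1+s}\,ds\ge\frac\gamma2z^2.$$

The projection inequality in the norm $\|\cdot\|_{A^+}$ gives

$$z-\frac\gamma2z^2\le\frac12\|u-m\|_A^2-\frac12\|u-m^+\|_{A^+}^2+\frac12v^\top(A^+)^{-1}v.$$

The last term equals $\frac{\ell}{2(1+\gamma\ell)}$, which is at most $\frac1{2\gamma}\ln(1+\gamma\ell)$. It remains to show that $\Psi_k$ increases by at least this much. Note that $\ln\det A^+-\ln\det A=\ln(1+\gamma\ell)$, and that neither sum in $\Psi_k$ decreases.

In the first case of (2), the first sum in $\Psi_k$ supplies exactly the required amount.

In the second case, $\ell>\delta^2/M_k$. Since $\gamma\delta^2/M_k\le1$,

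$$\ln\frac{\det(A^++\Lambda_kI)}{\det(A+\Lambda_kI)}\le\frac{\gamma L^2}{\Lambda_k}=\frac{\gamma\delta^2}{4M_k}\le\frac12\ln\Big(1+\frac{\gamma\delta^2}{M_k}\Big)\le\frac12\ln(1+\gamma\ell).$$

Hence the second part of $\Psi_k$ increases by at least $\frac L2\ln(1+\gamma\ell)=\frac1{2\gamma}\ln(1+\gamma\ell)$. $\square$

### A.4. Proof of Theorem 2

Constants here depend only on $\delta$ and an upper bound for $\Gamma$.

*Regret.* We have $1+\Lambda_{\lfloor\log_Kn\rfloor}\le Cp\ln(en)$. Collecting the coefficients of $\ln n$ gives

$$E(n)\le(1+3\delta)\Big(\frac p2+1\Big)\ln n+Cp\,\omega_p(n).$$

Since $(1+3\delta)/(1-\delta)\le1+8\delta$, both bounds follow from (7).

*Number of experts.* By Proposition 1, the levels in round $t$ are at most $\log_Kt$, and there are at most $2K$ experts of level $0$. For $k\ge1$, the experts of level $k$ were born within the last $2K^{k+1}$ rounds. They thus come from at most $2K+1$ different $k$-blocks, and each block contributes at most one expert per group.

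At the reset to level $k$, the quadratic $P$ contains at most $2K^k$ terms $q_i$, each with coefficient at most $1/2$. So $I\preceq A\preceq(1+K^k)I$, and (3) gives

$$0\le\Psi_k(A)/p\le2L\ln(1+K^k).$$

Each block therefore has $O(k)$ groups, for a total of $O(\ln^2(et))$ experts.

In the strongly convex case, an expert spends at least $K^k-2K^{k-1}\ge K^k/2$ rounds at level $k-1$. These rounds have coefficient exactly $1/2$ after the reset. Hence

$$1+\theta\delta K^k/4\le a\le1+\theta\delta K^k.$$

By (3), the potentials within a block differ by at most $2L\ln4$. Each block has $O(1)$ groups, for a total of $O(\ln(et))$ experts. $\square$

### A.5. Proof of Theorem 3

Every rate satisfies $\eta GD\le\theta$. So all weights stay positive and all steps are well defined, even in copies with a wrong modulus. The choice of $x_t$ preserves the total weight, which is initially at most $1$. The count in Appendix A.4 uses only the gradient bound and the form of $H_t$. It therefore applies to each of the $O(\ln(eT))$ copies.

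*General convex functions.* Let $m_t$ be the point of the RESET expert and $z_t=\eta\langle g_t,x_t-m_t\rangle$, so that $|z_t|\le1/(2\sqrt T)$. Its final weight $\frac12\prod_t(1+z_t)$ is at most $1$. The inequality $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$ gives $\sum_tz_t\le\ln2+\frac14<1$. Thus

$$\sum_t\langle g_t,x_t-m_t\rangle\le2GD\sqrt T\le2GD\sum_{\mathcal I\in\mathcal S}\sqrt{|\mathcal I|}.$$

RESET with OGD has switching regret $O(GD\sum_{\mathcal I}\sqrt{|\mathcal I|})$ on every sequence of linear functions with gradients bounded by $G$ (Pasteris et al., 2024, Theorem 2.2). Adding the two bounds and using convexity proves the claim.

*Strongly convex and exp-concave functions.* Decreasing a modulus preserves membership in its class, so we may assume $\kappa\ge GD$. If $\kappa\ge GDT$, the regret is at most $GDT\le\kappa$.

Otherwise the grid contains an index $j\le1+\delta^{-1}\ln(\kappa/(GD))$ with $\kappa\le\kappa_j\le\kappa/\theta$. The copy of the correct type with this index has a valid modulus and $\Gamma\le1$, so Lemma 5 applies to it. Its weights never exceed $1$. Telescoping gives

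$$\text{SW-Reg}_T(\mathcal S)\le\frac{\kappa_j}\theta\Big[\sum_{\mathcal I\in\mathcal S}E(|\mathcal I|)+\ln\big(4(j+1)(j+2)\big)\Big].$$

The estimate of $E$ in Appendix A.4 completes the proof. $\square$
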